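# The Price of Truthfulness in Privacy-Preserving Task Push with Changing Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a platform that pushes $K$ of $M$ tasks in each of $T$ periods while the requesters' valuations change. It should hide each requester's entire record of bids and popularity from the other requesters, elicit true bids, and compete with the best fixed set of tasks. We prove that these goals conflict, although any two can be met. Call a scheme $\alpha$-truthful if no requester, even one who knows its future valuations, gains more than $\alpha T$ by misreporting. Let $M\ge2K$, $\epsilon\le1$ and $\delta\le c/K$, where $c$ is an absolute constant, and let valuations change in every period. Then every $\alpha$-truthful, $(\epsilon,\delta)$-private scheme has worst-case regret at least
$$cT\,\big\lfloor\min\{K,\ c\sqrt T/\epsilon,\ c\,2^{c/\sqrt\alpha}/\epsilon\}\big\rfloor .$$
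This holds even with known popularity, arbitrary payments and no collusion. We also give a private, individually rational scheme that learns arbitrary unknown popularity sequences. For large $K$, $2K\le M\le K^{1.01}$, $K^{-1/2}\le\epsilon\le1$, $\delta=K^{-2}$ and $T\ge K^3$, the two results match: at every regret level from $K^{0.95}T$ to $cKT/2$, the best possible $\alpha$ is $\Theta(1/\log^2K)$.

**Index Terms**—Spatial crowdsourcing, Joint differential privacy, Incentive mechanism, Online learning, Lower bound.

## 1 Introduction

In Spatial Crowdsourcing (SC) based on task push, requesters compete for the attention of workers. The platform can push only a few tasks per period, and it learns a task's popularity only by pushing it. Because capacity is shared, the pushes that one requester receives carry information about the others.

Xu, Xiao, Wu and Sun [1] ask for a scheme that learns, preserves privacy and is truthful at once. Their privacy theorem compares inputs that differ in one period, and their truthfulness theorem considers one period at a time. A requester, however, stays for the whole horizon. Its valuation may follow a daily cycle, and it can lie today to obtain pushes tomorrow. Its bids are also sensitive: in the experiments of [1], valuations are proportional to trip distance, which that paper lists as private. We therefore ask whether the three goals can hold over the whole horizon, with bids protected as well as popularity. This raises three challenges.

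First, privacy limits how fast the platform can react. If a higher bid wins a slot immediately, another requester loses one, and many such events reveal the bids.

Second, the platform can still find valuable tasks by averaging over time. Averaging, however, delays its response to a bid.

Third, any delay rewards a requester who bids ahead of its true valuation. The question is whether some choice of averaging and payments removes this reward.

Earlier results suggest that it should. Differential Privacy (DP) implies $O(\epsilon)$-approximate truthfulness [2], and the exponential mechanism for welfare becomes exactly truthful with payments [3]. Jointly private allocation admits approximately or exactly truthful implementations in large markets [4]–[7]. In these results each agent reports once.

In this paper, we show that the conclusion fails when requesters report repeatedly, and we determine by how much. Truthfulness is ex post throughout: it must hold for every valuation sequence, with no prior. Our contributions are as follows.

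- **An impossibility theorem (Theorem 5).** Suppose $M\ge2K$, $\epsilon\le1$, $\delta\le c/K$, and valuations change often enough. A private scheme must then lose a constant fraction of the welfare or let some requester gain $\Omega(T/\log^2K)$ by lying. More generally, the unavoidable loss grows exponentially in $1/\sqrt\alpha$, until it is capped by the capacity or by the number of changes.
- **A matching scheme (Theorems 1–3).** The Multi-Scale Averaging (MSA) scheme is jointly private, individually rational and computationally efficient. It respects the capacity, bounds staleness, and allows arbitrary unknown popularity. In the large markets of Corollary 1, its regret is $o(KT)$ and the gain from lying is $O(T/\log^2K)$.
- **The cost of exact truthfulness (Theorem 4, Corollary 1).** Suppose there are $S$ bidding windows, i.i.d. popularity and a long horizon. Under the conditions of Corollary 1, the optimal loss per period is $\min\{K,\sqrt S/\epsilon\}$ up to logarithmic factors. Running a separate private auction in each window is thus essentially optimal, even against a fixed benchmark.

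Sec. 2 gives the model. Secs. 3 and 4 present and analyze the schemes, and Sec. 5 gives the lower bound. Secs. 6–8 cover related work, limitations and conclusions. The longer proofs are in the Appendix.

## 2 Model and Problem

### 2.1 System Overview

**Definition 1** (Tasks). There are $M$ requesters with one task each, and $T$ periods. In period $t$, task $i$ has popularity $\mu_i^t\in[0,1]$, the fraction of contacted workers who would complete it. Its requester has valuation $\vartheta_i^t\in[0,1]$ and bids $b_i^t\in[0,1]$. A push is worth $\vartheta_i^t\mu_i^t$.

The horizon consists of $S$ windows of equal length, and valuations and bids are constant within a window. Thus $S=1$ means one bid per requester, and $S=T$ means a new bid in every period. All sequences are arbitrary and fixed in advance unless stated otherwise.

**Definition 2** (Platform). In period $t$, the platform receives the current bids and pushes a set $\mathcal M^t$ of at most $K\le M$ tasks. It then observes $\mu_i^t$ for $i\in\mathcal M^t$. After period $T$, it charges requester $i$ a total payment $p_i$. Schemes may be randomized. We assume that they are measurable and have finite expected payments.

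The platform needs only the fraction of workers who accept a task. The secure aggregation of workers' decisions in [1] can therefore be kept unchanged.

### 2.2 Security Model

The *record* of requester $i$ is $(b_i^t,\mu_i^t)_{t\le T}$. Two inputs are *$i$-neighbors* if they differ only in this record. Two random variables $X,X'$ are *$(\epsilon,\delta)$-close* if $\Pr[X\in B]\le e^\epsilon\Pr[X'\in B]+\delta$ for every event $B$, and vice versa.

**Definition 3** (Privacy). A scheme is *jointly private* [4] if, on any two $i$-neighbors, the pushes and payments of all requesters other than $i$ are together $(\epsilon,\delta)$-close. It is *pairwise private* if this is required only of the push sequence of each single requester $j\ne i$.

Pairwise privacy is a form of marginal DP [8] and models requesters who do not collude. Our schemes satisfy the stronger notion, and our lower bound assumes only the weaker one. Throughout, $0<\epsilon\le1$ and $0<\delta<1$.

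### 2.3 Problem Formulation

Under truthful bidding, the regret is
$$Rgt=\max_{|O|=K}\sum_{t}\sum_{i\in O}\vartheta_i^t\mu_i^t-\mathbb E\sum_t\sum_{i\in\mathcal M^t}\vartheta_i^t\mu_i^t .$$
Fix the popularity values and the other requesters' bids. The utility of requester $i$ with valuations $\vartheta_i$ and bids $b_i$ is
$$\Psi_i(\vartheta_i;b_i)=\mathbb E\Big[\sum_{t:\,i\in\mathcal M^t}\vartheta_i^t\mu_i^t-p_i\Big].$$

**Definition 4** (Truthfulness). A scheme is *$\alpha$-truthful* if $\Psi_i(\vartheta_i;b_i)\le\Psi_i(\vartheta_i;\vartheta_i)+\alpha T$ for all $i$, $\vartheta_i$, $b_i$, popularity values and other bids. It is *exactly truthful* if $\alpha=0$.

**Definition 5** (Individual Rationality). A scheme is *individually rational* if always $0\le p_i\le\sum_{t:\,i\in\mathcal M^t}b_i^t\mu_i^t$.

We ask which pairs $(\alpha,Rgt)$ a private scheme can achieve. All constants in $O(\cdot)$ are absolute.

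## 3 Scheme Design

### 3.1 Multi-Scale Averaging Filter

Fix an integer $L\ge1$, and let $\gamma=2^{-L}$ and $H=2^{6L}$. We mix $2L$ moving averages with tent-shaped weights:
$$F(z)=\sum_{l=1}^{2L}\frac{\pi_l}{1+t_l(1-z)},\qquad t_l=2^{L+l},\qquad \pi_l=\frac{\min\{l,2L+1-l\}}{L(L+1)} .$$
Define $\eta$ and $P_1,P_2,\dots$ by
$$a(z):=\frac1{F(z)}-1=\frac1\eta\Big(1-\sum_{j\ge1}P_jz^j\Big).$$

**Lemma 1.** *The numbers $P_j$ are nonnegative and sum to one. Also $2^{-3L}\le\eta\le\gamma$ and $\sum_jjP_j\le2^{3L}\eta$. For $|z|=1$ and $z\ne1$, we have $\operatorname{Re}a(z)>0$ and*
$$\frac{(\operatorname{Im}a(z))^2}{\operatorname{Re}a(z)}\le\frac{2^{16}}{L^2}\,|1+a(z)|^2.\tag{1}$$

The proof is in Appendix A. The imaginary part measures delay, so (1) says that the delay is small on every time scale.

Given net gains $w\in[-1,1]^H$, a task updates its share by
$$y_h=\sum_{j\ge1}P_jx_{h-j},\qquad x_h=\operatorname{clip}_{[0,1]}(y_h+\eta w_h),\qquad h=1,\dots,H.\tag{2}$$
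Vectors in $\mathbb R^H$ are extended by zero to all integers, and $\mathbf 1$ is the all-ones vector of $\mathbb R^H$. Put
$$(Ax)_h=\frac1\eta\Big(x_h-\sum_jP_jx_{h-j}\Big),\qquad Q(x)=\tfrac12\langle x,Ax\rangle .$$
Averaging is a contraction in $\ell_2$, so $Q\ge0$. We use $Q$ as a fee for changing one's share.

### 3.2 The MSA Scheme

Let
$$\nu=\frac{H}{\epsilon\gamma},\qquad \Lambda=\ln\frac{8H}{\gamma\delta},\qquad \Delta=2\nu\Lambda+4\lceil\gamma M\rceil .$$
All statements about MSA assume
$$T\ge2^{9L}\quad\text{and}\quad\Delta\le K.\tag{3}$$
Form $H$ consecutive blocks of $\tau=\lfloor T/H\rfloor$ periods. Split the tasks into $2^L$ fixed teams of at most $\lceil\gamma M\rceil$ tasks each.

**Algorithm 1: The MSA Scheme**

1. In every period, push one team in round-robin order and one independently chosen, uniformly random team.
2. For each block $h=1,\dots,H$:
   - Compute $y_{i,h}$ for every task from (2).
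   - Set the price $\lambda_h=1$ if $\sum_iy_{i,h}+\mathrm{Lap}(\nu)\ge K-\Delta$, and $\lambda_h=0$ otherwise.
   - Select each task $i$ independently with probability $y_{i,h}$. If more than $K-2\lceil\gamma M\rceil$ tasks are selected, cancel the selection. Otherwise push them throughout the block.
   - At the end of the block, let $\hat g_{i,h}=\min\{1,(\gamma\tau)^{-1}\sum b_i^t\mu_i^t\}$. The sum is over the periods of the block in which $i$ was in the random team.
   - Compute $x_{i,h}$ from (2) with $w_{i,h}=\hat g_{i,h}-\lambda_h$.
3. Charge
$$p_i=\min\Big\{\tau\big(\langle\lambda,x_i\rangle+Q(x_i)\big),\ \sum_{t:\,i\in\mathcal M^t}b_i^t\mu_i^t\Big\}.\tag{4}$$

The scheme never pushes more than $K$ tasks. It pushes each task at least once in any $2^L$ consecutive periods, which bounds the staleness considered in [1].

### 3.3 An Exactly Truthful Clock Scheme

For comparison, we assemble a second scheme from known tools: separate exploration [9], a private ascending clock [5], and the sparse vector technique [12].

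The scheme first pushes every task $n_0=\lceil(KT/M)^{2/3}\rceil$ times in a fixed round-robin order, free of charge, and records the empirical popularity $\hat\mu_i$. Let
$$q_{\max}=M(K+1)+1,\qquad \epsilon_0=\frac{\epsilon}{\sqrt{8S\ln(2/\delta)}},\qquad \Delta_0=\frac6{\epsilon_0}\ln\frac{8KS(q_{\max}+1)}\delta .$$
In each remaining window or part of a window, task $i$ has rank $M\lfloor Kb_i^t\hat\mu_i\rfloor+i$. Let $C(q)$ count the ranks that are at least $q$. Draw $e_0\sim\mathrm{Lap}(2/\epsilon_0)$ and $e_q\sim\mathrm{Lap}(4/\epsilon_0)$ independently.

The clock stops at the first $q\ge1$ with $C(q)+e_q\le K-\Delta_0+e_0$ and $C(q)\le K$, or at $q_{\max}$ if that comes first. Tasks of rank at least $q$ are pushed. Each pays, per unit of realized popularity, the smallest bid that would give it rank at least $q$.

### 3.4 A Straightforward Example

Suppose that a scheme pushes a task, at price $1/2$, whenever its average bid in the previous block exceeded $1/2$. Let the popularity be one, and let the valuation alternate between $1$ and $0$ from block to block. A truthful requester is served exactly in the worthless blocks and has utility about $-T/4$. Bidding one block ahead earns about $T/4$.

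A scheme with one time scale is open to such an attack. MSA spreads its response over $2L$ scales, so that the delay on each is of order $1/L$. The fee $Q$ then makes the gain from lying quadratic in the delay.

## 4 Performance Analysis

### 4.1 Security Analysis

**Theorem 1.** *Under (3), MSA is jointly private. On every input, with probability at least $1-\gamma\delta/4$, all its Laplace noises have absolute value at most $\nu\Lambda$ and no selection is cancelled.*

*Proof.* Each noise exceeds $\nu\Lambda$ in absolute value with probability $e^{-\Lambda}$. Suppose none does, and put $m=K-\Delta+\nu\Lambda+\gamma M$.

We show by induction that $\sum_iy_{i,h}$ and $\sum_ix_{i,h}$ are at most $m$. The first sum is an average of earlier loads. If $\lambda_h=1$, then $x_{i,h}\le y_{i,h}$ for all $i$. If $\lambda_h=0$, then $\sum_iy_{i,h}\le m-\gamma M$, and each share rises by at most $\eta\le\gamma$.

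Since $e^\gamma-1\le\gamma+\gamma^2$, the exponential Markov inequality shows that more than $(1+\gamma)m+\Lambda/\gamma$ tasks are selected in a block with probability at most $e^{-\Lambda}$. This threshold is at most $K-2\lceil\gamma M\rceil$. The total failure probability is at most $2He^{-\Lambda}=\gamma\delta/4$.

Now fix the random teams. Given the earlier prices, changing record $i$ changes $\sum_jy_{j,h}$ by at most one. By composition of $H$ Laplace mechanisms, the price sequence is $\epsilon\gamma$-DP. Without cancellation, the other requesters' pushes and payments depend only on the prices, their own records and independent coins. This is the billboard argument of [5]. Cancellation changes each output law by at most $\delta/4$ in total variation, and $(1+e^\epsilon)\delta/4\le\delta$. ∎

### 4.2 Regret Analysis

**Lemma 2.** *For every $w\in[-1,1]^H$, the output of (2) satisfies:*

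*(a) $\langle w,x\rangle\ge Q(x)\ge0$ and $\langle w,\mathbf 1-x\rangle\le2^{3L}$.*

*(b) $\langle w,x\rangle-Q(x)\ge\langle w,u\rangle-Q(u)-2^{18}H/L^2$ for every $u\in[0,1]^H$.*

*Proof.* Let $n=Ax$. For $1\le h\le H$ we have $n_h=(x_h-y_h)/\eta$ and $y_h\in[0,1]$, so $|n_h|\le1$. Since clipping is a projection,
$$\langle w,u-x\rangle\le\langle n,u-x\rangle\qquad\text{for all }u\in[0,1]^H.\tag{5}$$
For $h>H$, Lemma 1 gives $|n_h|\le1/\eta\le2^{3L}$ and $\sum_{h>H}|n_h|\le\sum_jjP_j/\eta\le2^{3L}$. Hence $\sum_{h>H}n_h^2\le H$ and $\|x+n\|_2^2\le5H$.

Taking $u=0$ in (5) gives $\langle w,x\rangle\ge2Q(x)$. Since $\sum_hn_h=0$, taking $u=\mathbf 1$ gives $\langle w,\mathbf 1-x\rangle\le-\sum_{h>H}n_h\le2^{3L}$. This proves (a).

For (b), let $d=u-x$ and $\hat x(z)=\sum_hx_hz^h$, and integrate over the unit circle with normalized measure. By (5) and Parseval's identity,
$$\begin{aligned}
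\langle w,d\rangle-Q(u)+Q(x)&\le\tfrac12\langle Ax,d\rangle-\tfrac12\langle x,Ad\rangle-\tfrac12\langle d,Ad\rangle\\
&\le\int\Big(|\operatorname{Im}a|\,|\hat x|\,|\hat d|-\tfrac12\operatorname{Re}a\,|\hat d|^2\Big)\le\int\frac{(\operatorname{Im}a)^2}{2\operatorname{Re}a}\,|\hat x|^2 .
\end{aligned}$$
By (1), this is at most $2^{15}L^{-2}\|x+n\|_2^2\le2^{18}H/L^2$. ∎

For a sequence $f\in[0,1]^T$, let $\bar f\in[0,1]^H$ be its vector of block averages.

**Lemma 3.** *Under (3), for all bids, every task $i$ and every fixed $f\in[0,1]^T$,*
$$\mathbb E\Big|\sum_{t:\,i\in\mathcal M^t}f^t-\tau\langle\bar f,x_i\rangle\Big|=O(\gamma T),\qquad \mathbb E\big\|\hat g_i-\overline{b_i\mu_i}\big\|_1\le\gamma H .$$

*Proof.* Team pushes, cancellations and the fewer than $H$ leftover periods each contribute $O(\gamma T)$. Given all shares, the selections are independent with means $y_{i,h}$, so they contribute at most $\tau\sqrt H\le\gamma T$. Finally, $|x_{i,h}-y_{i,h}|\le\gamma$.

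Before clipping, $\hat g_{i,h}$ is unbiased with variance at most $1/(\gamma\tau)\le\gamma^2$. Clipping does not increase its error. ∎

**Theorem 2.** *Under (3), for all valuations and popularity values, MSA has regret*
$$O(\Delta T)=O\Big(2^{-L}MT+2^{7L}\big(L+\ln(1/\delta)\big)T/\epsilon\Big).$$

*Proof.* Fix a set $O$ of $K$ tasks. Let $u_i=\mathbf 1$ for $i\in O$ and $u_i=0$ otherwise. Summing Lemma 2(a) over tasks gives
$$\sum_i\langle\hat g_i,u_i-x_i\rangle\le2^{3L}K+\sum_h\lambda_h\Big(K-\sum_ix_{i,h}\Big).$$
On the event of Theorem 1, $\lambda_h=1$ implies $K-\sum_ix_{i,h}\le\Delta+\nu\Lambda+\gamma M\le2\Delta$. The right side therefore has expectation $O(\Delta H)$. Multiply by $\tau$ and apply Lemma 3 to every task. This adds $O(\gamma MT)=O(\Delta T)$. ∎

### 4.3 Truthfulness, Individual Rationality, and Efficiency

**Theorem 3.** *Under (3), MSA is $O(1/L^2)$-truthful and individually rational. It uses $O(MH^2+MT)$ arithmetic and sampling operations.*

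*Proof.* Individual rationality follows from (4) and $Q\ge0$. The operation count follows from (2), since only $P_1,\dots,P_H$ are needed and power-series inversion gives them in $O(H^2)$ operations.

Fix requester $i$ and any bids. By Lemma 2(a), the first term in (4) is at most $\tau\langle\hat g_i,x_i\rangle$. By Lemma 3, taking the minimum in (4) therefore lowers the expected payment by only $O(\gamma T)$. With $g=\overline{\vartheta_i\mu_i}$, Lemma 3 then gives
$$\Psi_i(\vartheta_i;b_i)=\tau\,\mathbb E\big[\langle g-\lambda,x_i\rangle-Q(x_i)\big]\pm O(\gamma T).$$
Define
$$V(\lambda)=\max_{u\in[0,1]^H}\{\langle g-\lambda,u\rangle-Q(u)\}\in[0,H].$$
Any bids give utility at most $\tau\,\mathbb EV(\lambda)+O(\gamma T)$. By Lemmas 2(b) and 3, true bids give at least $\tau\,\mathbb EV(\lambda)-O(T/L^2+\gamma T)$.

The prices are $\epsilon\gamma$-DP, so their laws in the two cases differ by at most $2\gamma$ in total variation. The two values of $\tau\,\mathbb EV(\lambda)$ thus differ by at most $2\gamma T$. Since $\gamma=O(1/L^2)$, the claim follows. ∎

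**Theorem 4.** *The clock scheme is exactly truthful, individually rational and jointly private. If each task's popularity is i.i.d. over periods, its expected regret is*
$$O\Big(T\Delta_0+M+(MK^2T^2)^{1/3}\sqrt{\ln(2M)}\Big).$$

*Proof Sketch:* Each window is a clock auction whose threshold for $i$ does not depend on $i$'s bids. Privacy composes over the $S$ windows. See Appendix B.

## 5 Performance Limits

We now state the main result. For $\alpha=0$, read $2^{c/\sqrt\alpha}$ as infinity.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $M\ge2K$, $\epsilon\le1$ and $\delta\le c/K$. For every $\alpha$-truthful, pairwise private scheme, there is an instance with all popularity values equal to one on which*
$$Rgt\ \ge\ cT\,\Big\lfloor\min\Big\{K,\ \frac{c\sqrt S}{\epsilon},\ \frac{c\,2^{c/\sqrt\alpha}}{\epsilon}\Big\}\Big\rfloor .$$
*Payments need not be private, bounded or individually rational.*

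*Proof Sketch:* We draw valuations with independent Gaussian components on $L+1$ nested time scales, together with a shock common to all contested tasks. Let $r_\ell$ measure how strongly a task's pushes respond to its own component on scale $\ell$.

Privacy forces $r_0$ to be small unless capacity is misused. Because the scheme cannot see the future, $r_{\ell+1}-r_\ell$ is exactly the asymmetry between the effect of an earlier bid on later pushes and the reverse effect. A requester can profit from this asymmetry on all scales at once, by rotating neighboring components.

If $\alpha\ll1/L^2$, the response on the longer scales must therefore be small too. The scheme then does little better than choosing contested tasks at random, while the best fixed set does better. The full proof is in Appendix C.

**Corollary 1.** *Let $c$ be as in Theorem 5. Both statements hold for joint privacy and for pairwise privacy.*

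*(a) Let $K$ be sufficiently large, $2K\le M\le K^{1.01}$, $K^{-1/2}\le\epsilon\le1$, $e^{-K^{0.01}}\le\delta\le c/K$ and $S\ge K^3$. For every $R\in[K^{0.95}T,\ cKT/2]$, the infimum of $\alpha$ over private $\alpha$-truthful schemes with worst-case regret at most $R$ is $\Theta(1/\log^2K)$.*

*(b) Let $M\ge2K$, $T\ge MK^2$, $\epsilon\le1$, $\delta\le c/K$ and $\sqrt S/\epsilon\ge1/c$, and let popularity be i.i.d. The optimal worst-case expected regret of exactly truthful private schemes is $T\min\{K,\sqrt S/\epsilon\}$, up to factors polylogarithmic in $M$, $S$ and $1/\delta$.*

*Proof.* (a) Run MSA with $L=\lfloor(\log_2K)/16\rfloor$. Then $\Delta=O(K^{0.9475})$ and (3) holds. Theorems 1–3 give regret at most $K^{0.95}T$ and $\alpha=O(1/\log^2K)$. Conversely, if $\alpha\le(c/\log_2(K/c))^2$, Theorem 5 gives regret at least $cKT$.

(b) Combine Theorems 4 and 5 with the trivial bound $Rgt\le KT$. ∎

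Any two of the three goals are compatible in the setting of part (a), even on the known-popularity instances of Theorem 5. Ignoring the bids is private and exactly truthful. A $(K+1)$-st price auction in every window is exactly truthful and has no regret. MSA is private and has regret $o(KT)$.

## 6 Related Work

We review three lines of work and identify the ideas that we borrow.

**Private Mechanism Design**: The link between privacy and incentives is due to McSherry and Talwar [2]. Joint privacy was introduced in [4] and applied to matching and packing in [5]–[7]. Private online allocation is studied in [7] and [13], where each agent arrives once and its single request is protected. Privacy has also been used to limit manipulation in repeated auctions [14], [15], by bounding the influence of one round's bids. In our problem the same agents remain and their whole records are protected. Xiao [16] questions the compatibility of privacy and truthfulness when privacy loss enters the agents' utilities. Our utilities contain no such term.

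**Truthful Bandit Mechanisms**: Deterministic truthful bandit mechanisms have regret of order $T^{2/3}$ [9], whereas randomized ones attain the $\sqrt T$ rate [10]. Babaioff, Kleinberg and Slivkins [11] prove an impossibility for multi-parameter mechanisms that must be truthful for every click realization. These obstacles come from unobserved clicks. Ours remains when popularity is known, and it disappears when privacy is dropped. The closest work is [1], whose guarantees concern single periods and are not contradicted by Theorem 5.

**Lower Bounds and Multi-Scale Methods**: The privacy step in Appendix C is a fingerprinting argument [17], [18]. A square-root dependence on the number of changes also appears in continual counting [19], where the changing quantity must be reported. Our benchmark is fixed, and it is truthfulness that forces the scheme to follow the changes. The use of a deviation that preserves the distribution of reports is a form of Rochet's cyclic monotonicity [20].

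Spreading an error over logarithmically many scales, and using tree-structured hard instances, are ideas from selective prediction [21], [22]. The identity relating delay to the change in response across scales is a dyadic counterpart of the gain–phase relation for causal filters [23]. To our knowledge, the resulting conflict between privacy and truthfulness and its rate $1/\log^2K$ are new.

## 7 Discussion

First, Theorem 5 needs the bids to be protected and the scheme to be truthful for every valuation sequence. It does not cover public bids, incentives that hold only under a known prior, or schemes that collect future valuations in advance. With a single bid ($S=1$), Theorem 4 gives exact truthfulness at a privacy loss of only $\tilde O(1/\epsilon)$ per period under i.i.d. popularity.

Second, the bounds match in the sense of Corollary 1, but not for every choice of parameters. The regret of MSA contains the term $2^{-L}MT$. We do not determine the optimal regret for a fixed $\alpha$ as $K$ grows, or the optimal $\alpha$ when $M$ is much larger than $K^{1.01}$.

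Finally, the results are asymptotic. The constants are not optimized, and we make no claim about performance on small markets.

## 8 Conclusion

We studied whether task push can be private, truthful and efficient over a whole horizon of changing valuations. Privacy requires a slow response to bids, and ex post truthfulness requires a prompt one. In the large markets of Corollary 1, every private scheme with small relative regret can be manipulated for $\Omega(T/\log^2K)$, and averaging over many time scales attains this order.

# APPENDIX

## A. Proof of Lemma 1

Kaluza's theorem [24] states that if a power series has positive, log-convex coefficients, then all nonconstant coefficients of its reciprocal are nonpositive. The coefficients of $F$ are positive mixtures of geometric sequences, hence log-convex by Cauchy–Schwarz. Thus $P_j\ge0$.

The function $F$ has positive real part on the closed unit disc, so $a$ is analytic in a neighborhood of that disc. From $F(1)=1$ we get
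$$\sum_jP_j=1,\qquad \frac1\eta\sum_jjP_j=F'(1)=\sum_l\pi_lt_l\le2^{3L}.$$
Also $1/\eta=1/F(0)-1\in[t_1,t_{2L}]$, which gives the bounds on $\eta$.

Now let $|z|=1$ and $z\ne1$. Put $s=1-z$, $F_l=1/(1+t_ls)$ and $u_l=t_l|s|$. Since $\operatorname{Re}s\ge0$, we have $\operatorname{Re}F_l\ge|F_l|^2$ and $|1+t_ls|^2\ge1+u_l^2$. Hence
$$|\operatorname{Im}F|\le\sum_l\pi_lm_l,\qquad m_l:=\min\{u_l,1/u_l\}.\tag{6}$$
For $k<l$, we have $|F_k-F_l|\ge u_l/(2(1+u_k)(1+u_l))$. Therefore
$$\operatorname{Re}F-|F|^2\ge\sum_{k<l}\pi_k\pi_l|F_k-F_l|^2\ge\frac1{64}\sum_{k<l}\pi_k\pi_l\min\{1,u_l\}^2\min\{1,1/u_k\}^2.\tag{7}$$

Let $j$ maximize $m_j$. The final sums in (6) and (7) are unchanged if we reverse the indices and invert all $u_l$. So we may assume $j\le L$.

Since $u_{l+1}=2u_l$, we have $u_j\ge2^{-1/2}$ and $m_l\le2^{1-|l-j|}m_j$. With $B=L(L+1)$, we also have $\pi_l\le j(1+|l-j|)/B$. As $\sum_{d\in\mathbb Z}(1+|d|)2^{-|d|}=7$, (6) gives
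$$|\operatorname{Im}F|\le14jm_j/B .$$
In (7), keep only the pairs $k\le j<l$. For these, $u_l\ge1$ and $\min\{1,1/u_k\}\ge m_j$. Moreover, $\sum_{k\le j}\pi_k\ge j^2/(2B)$ and $\sum_{l>j}\pi_l\ge1/2$. Thus
$$\operatorname{Re}F-|F|^2\ge j^2m_j^2/(256B)>0 .$$
Finally, $\operatorname{Re}a=(\operatorname{Re}F-|F|^2)/|F|^2$, $|\operatorname{Im}a|=|\operatorname{Im}F|/|F|^2$ and $|1+a|=1/|F|$. So
$$\frac{(\operatorname{Im}a)^2}{\operatorname{Re}a\,|1+a|^2}=\frac{(\operatorname{Im}F)^2}{\operatorname{Re}F-|F|^2}\le\frac{196\cdot256}{B}\le\frac{2^{16}}{L^2}.\qquad∎$$

## B. Proof of Theorem 4

*Incentives.* Fix the noise, the popularity values and the other bids. In a given window, let $q^*$ be the stopping point if $i$ were counted at every position. If $i$'s rank is at least $q^*$, the clock stops at $q^*$ and $i$ wins. Otherwise the clock passes its rank and $i$ loses.

Thus $i$ wins exactly when its current bid reaches a threshold that depends on none of its bids, and it pays that threshold. This gives exact truthfulness and individual rationality.

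*Privacy.* Except with probability $\delta/(8K)$, we have $|e_q|+|e_0|\le\Delta_0$ for all positions and windows. On this event the test $C(q)\le K$ is redundant.

Without that test, the clock is the AboveThreshold algorithm for queries of sensitivity one, which is $\epsilon_0$-DP [12]. By advanced composition [12], the $S$ stopping points are DP with parameters
$$\Big(\epsilon_0\sqrt{2S\ln(2/\delta)}+S\epsilon_0(e^{\epsilon_0}-1),\ \delta/2\Big),$$
and the first parameter is at most $\epsilon$. Each requester's output depends only on these points and its own record. The exceptional event adds at most $(1+e)\delta/8\le\delta/2$.

*Regret.* Exploration costs at most $2Mn_0$. Ranks are distinct, so on the same event the clock keeps at least $K-2\Delta_0-1$ tasks, and these have the highest ranks. Rounding the scores loses at most one per period. The exceptional event also loses at most one per period in expectation.

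By Hoeffding's lemma, estimation loses $O(KT\sqrt{\ln(2M)/n_0})$ in expectation. Passing from mean to realized popularity in the benchmark adds $O(K\sqrt{T\ln(2M)})$. Substituting $n_0$ gives the bound. ∎

## C. Proof of Theorem 5

Let $\kappa\in(0,1)$ be a small absolute constant, fixed at the end. The constants in $O(\cdot)$ do not depend on $\kappa$. The symbols $L,H,\tau,x$ are defined anew in this appendix.

We prove the following claim. *Suppose that $L\ge0$ and $k\ge1$ are integers, $H=2^L$, and*
$$H\le S,\qquad L^2\alpha\le\kappa^3,\qquad k\le\min\{K,\ \kappa\sqrt H/\epsilon\},\qquad k\delta\le\kappa.\tag{8}$$
*Then some instance has $Rgt\ge\kappa kT/20$.*

The theorem follows with $c=\kappa^3/20$. Take $L=\lfloor\min\{\log_2S,\ \kappa^{3/2}/\sqrt\alpha\}\rfloor$ and $k=\lfloor\min\{K,\kappa\sqrt H/\epsilon\}\rfloor$. If $k=0$, the asserted bound is zero, and the instance with all valuations zero attains it.

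### Step 1: The instance

Form $H$ consecutive blocks of $\lfloor S/H\rfloor$ windows each. Let $\tau$ be the number of periods in a block, so $\tau H\ge T/2$. All popularity values are one, and all valuations in leftover periods are zero.

Tasks $1,\dots,2k$ are *contested*. Another $K-k$ tasks have valuation one in every block, and the rest have valuation zero.

For $0\le\ell\le L$, let $I_\ell(h)$ be the dyadic interval of $2^\ell$ blocks that contains block $h$. Draw independent standard Gaussians $\zeta_h$ for every block, and $\xi_{i,I}$ for every contested task $i$ and dyadic interval $I$. Write $\xi_{i,h}$ for $\xi_{i,\{h\}}$. Set $\sigma_0=\sigma_L=1$ and $\sigma_\ell=L^{-1/2}$ for $0<\ell<L$, so that $v:=\sum_{\ell=0}^L\sigma_\ell^2\le3$. The valuation of contested task $i$ in block $h$ is
$$\vartheta_{i,h}=\tfrac12+\tfrac14\sin(\kappa Z_{i,h}),\qquad Z_{i,h}=\zeta_h+\sum_{\ell=0}^L\sigma_\ell\,\xi_{i,I_\ell(h)} .$$
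Each $Z_{i,h}$ has variance at most four.

Given the valuations and truthful bids, let $x_{i,h}\in[0,1]$ be the expected fraction of block $h$ in which $i$ is pushed. Put $\tilde x_{i,h}=\cos(\kappa Z_{i,h})\,x_{i,h}$. Both are functions of the $Z$-values of blocks $1,\dots,h$, and $|x_{i,h}-\tilde x_{i,h}|\le\kappa^2Z_{i,h}^2/2$.

Below, $\overline{\mathbb E}$ denotes expectation together with averaging over $h$. It also averages over contested $i$ when that index is free.

### Step 2: The response on each scale

For an interval $I$ of level $\ell$, consider the Gaussian variables
$$\xi_{i,I}-\sigma_\ell\sum_{h'\in I}\xi_{i,h'}\qquad\text{and}\qquad\zeta_h-\sum_{i\le2k}\xi_{i,h}.\tag{9}$$
Each is uncorrelated with every entry of $Z$, hence independent of the whole array $Z$.

Define $J_i(h,h')=\mathbb E[\xi_{i,h'}\tilde x_{i,h}]$. By (9),
$$\mathbb E[\xi_{i,I}\,\tilde x_{i,h}]=\sigma_\ell\sum_{h'\in I}J_i(h,h').\tag{10}$$
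Because the scheme is online, $J_i(h,h')=0$ for $h'>h$.

Let $r_\ell$ be the average over $i$ and $h$ of $\sum_{h'\in I_\ell(h)}J_i(h,h')$. Then
$$\overline{\mathbb E}[(Z_{i,h}-\zeta_h)\tilde x_{i,h}]=\sum_\ell\sigma_\ell^2r_\ell=vr_0+\Gamma,\tag{11}$$
where
$$\Gamma=\sum_{\ell<L}\omega_\ell(r_{\ell+1}-r_\ell),\qquad \omega_\ell=\sum_{m>\ell}\sigma_m^2\le2 .$$

### Step 3: Truthfulness gives $\Gamma\le24\kappa$

This is trivial for $L=0$. Otherwise let $\theta=\kappa/L$. For $\ell<L$, choose $\theta_\ell\in[0,\pi/2]$ with
$$\sin\theta_\ell=\frac{\theta\,\omega_\ell}{2L\sigma_\ell^2}\le\theta .$$
Then $1-\cos\theta_\ell\le\theta^2$.

Fix a contested task $i$. For each pair of sibling intervals of level $\ell<L$, with $I$ before $I'$, put
$$\xi'_{i,I}=\cos\theta_\ell\,\xi_{i,I}-\sin\theta_\ell\,\xi_{i,I'},\qquad \xi'_{i,I'}=\sin\theta_\ell\,\xi_{i,I}+\cos\theta_\ell\,\xi_{i,I'} .$$
Leave all other variables unchanged, and let $Z'_i$ and $\vartheta'_i$ be the resulting sequences. Given $\zeta$ and the other tasks' variables, $\vartheta'_i$ and $\vartheta_i$ have the same law.

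Apply truthfulness to a requester with valuations $\vartheta'_i$ who bids $\vartheta_i$:
$$\Psi_i(\vartheta_i;\vartheta_i)+\tau\sum_h(\vartheta'_{i,h}-\vartheta_{i,h})x_{i,h}\le\Psi_i(\vartheta'_i;\vartheta'_i)+\alpha T .$$
For fixed other bids, truthfulness implies that the truthful utility varies by at most $(1+\alpha)T$, so it is conditionally integrable. The two utility terms therefore cancel in conditional expectation. Averaging over $i$,
$$\overline{\mathbb E}[(\vartheta'_{i,h}-\vartheta_{i,h})x_{i,h}]\le2\alpha.\tag{12}$$

Let $D_{i,h}=Z'_{i,h}-Z_{i,h}$. Since $\sum_{\ell<L}\sigma_\ell^2\le2$,
$$\mathbb ED_{i,h}^2=\sum_{\ell<L}2\sigma_\ell^2(1-\cos\theta_\ell)\le4\theta^2 .$$
By Taylor's theorem, the left side of (12) is at least
$$\frac\kappa4\,\overline{\mathbb E}[D_{i,h}\tilde x_{i,h}]-\frac{\kappa^2\theta^2}2.\tag{13}$$

We split $D_{i,h}$ into cosine and sine terms. The cosine terms, $\sum_{\ell<L}\sigma_\ell(\cos\theta_\ell-1)\xi_{i,I_\ell(h)}$, have standard deviation at most $\sqrt2\,\theta^2$. They change $\mathbb E[D_{i,h}\tilde x_{i,h}]$ by at most that amount.

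The sine term of level $\ell$ involves the sibling $I^*$ of $I_\ell(h)$. If $I^*$ comes earlier, (10) shows that this term contributes
$$\sigma_\ell^2\sin\theta_\ell\sum_{h'\in I^*}J_i(h,h').$$
If $I^*$ comes later, the sign is reversed but every $J_i(h,h')$ in the sum is zero, so the same formula holds. The average of the sum over $i$ and $h$ is $r_{\ell+1}-r_\ell$. Hence
$$\overline{\mathbb E}[D_{i,h}\tilde x_{i,h}]\ge\frac{\theta\,\Gamma}{2L}-\sqrt2\,\theta^2 .$$
With (12) and (13), this gives $\theta\Gamma/(2L)\le8\alpha/\kappa+4\theta^2$. By (8),
$$\Gamma\le16L^2\alpha/\kappa^2+8\kappa\le24\kappa.\tag{14}$$

### Step 4: Privacy bounds $r_0$

Fix contested tasks $i\ne j$. Let $X_{j,h}$ be the realized fraction of block $h$ in which $j$ is pushed, and put $G=H^{-1}\sum_h\xi_{i,h}X_{j,h}$.

Define $G'$ with the same coefficients $\xi_{i,h}$, but run the scheme with task $i$'s valuations generated from an independent copy of its variables $\xi_{i,I}$. Then $\mathbb EG'=0$ and $\mathbb E|G'|\le H^{-1/2}$.

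Given all the Gaussians, the two inputs are $i$-neighbors, so $G$ and $G'$ are $(\epsilon,\delta)$-close. Both are bounded in absolute value by $H^{-1}\sum_h|\xi_{i,h}|$, whose mean is at most one. Integrating the privacy inequality over the tails of the positive and negative parts gives
$$|\mathbb EG|\le(e^\epsilon-1)\,\mathbb E|G'|+2\delta\le2\epsilon/\sqrt H+2\delta\le4\kappa/k .$$

Let $Y_h=\sum_{j\le2k}x_{j,h}-k\in[-k,k]$. By (9), $\mathbb E[\zeta_hY_h]=\sum_{i,j\le2k}\mathbb E[\xi_{i,h}x_{j,h}]$. After averaging over $h$, the terms with $i\ne j$ total at most $16\kappa k$ in absolute value. The terms with $i=j$ total $2kr_0\pm O(\kappa^2k)$. Thus
$$2kr_0\le\overline{\mathbb E}[\zeta_hY_h]+O(\kappa k).\tag{15}$$

### Step 5: Comparing welfare

In block $h$, the tasks of valuation one receive on average at most $K-k-\max\{Y_h,0\}$ pushes per period. Use $|\sin u-u|\le|u|^3/6$ for the contested tasks. The scheme's expected welfare per period, averaged over the blocks, then satisfies
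$$W\le K-\frac k2-\frac12\overline{\mathbb E}|Y_h|+\frac\kappa4\,\overline{\mathbb E}\sum_{i\le2k}Z_{i,h}x_{i,h}+O(\kappa^3k).$$
Write $Z_{i,h}=\zeta_h+(Z_{i,h}-\zeta_h)$. In the second part, replacing $x$ by $\tilde x$ changes the sum's expectation by $O(\kappa^2k)$. By (11), (14) and (15),
$$\overline{\mathbb E}\sum_{i\le2k}Z_{i,h}x_{i,h}\le(v+1)\,\overline{\mathbb E}[\zeta_hY_h]+O(\kappa k).$$
Now $v+1\le4$, $|Y_h|\le k$ and $\kappa|\zeta_h|-\frac12\le\frac12\kappa^2\zeta_h^2$. It follows that
$$W\le K-\frac k2+\overline{\mathbb E}\Big[|Y_h|\Big(\kappa|\zeta_h|-\frac12\Big)\Big]+O(\kappa^2k)\le K-\frac k2+O(\kappa^2k).$$

For the benchmark, keep all tasks of valuation one and split the contested tasks into $k$ pairs. From each pair take the task with the larger top-level variable $\xi_{i,\{1,\dots,H\}}$. The expected maximum of two independent standard Gaussians is $1/\sqrt\pi$. This fixed set of $K$ tasks therefore has expected welfare per period at least
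$$K-\frac k2+\frac{\kappa k}{4\sqrt\pi}-O(\kappa^3k).$$
For a sufficiently small absolute $\kappa$, the gap is at least $\kappa k/10$. The expected regret over the random instance is then at least $\tau H\kappa k/10\ge\kappa kT/20$, so some instance attains this bound. ∎
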